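\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Stability thresholds for Anderson acceleration]{Stability thresholds for Anderson acceleration of gradient methods with coordinatewise energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near a minimizer, the energy adaptive gradient method (AEGD) becomes gradient descent with one step size per coordinate. We ask when Anderson acceleration, with Euclidean least squares, window $m$ and mixing period $q$, preserves the convergence of such an iteration. Let $\chi$ be the ratio of the extreme step sizes, $\kappa$ the preconditioned condition number, and $\gamma=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We take the worst case over strongly convex quadratics, step lengths up to the optimal one, and initial histories. The critical ratio is exactly $\gamma^{2(q-1)}$ for every even $q$ and every $m\ge q-1$, and exactly $\gamma^2$ for $q=1$ and every odd $m$. For every fixed $(m,q)$ it is $1+\Theta(\kappa^{-1/2})$. Thus an almost symmetric convergent iteration can diverge under mixing, however long the window. The exact thresholds also govern the worst-case local stability of accelerated AEGD with bounded mixing coefficients. Weighting the least squares by the energy removes the restriction on $\chi$.
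\end{abstract}

\maketitle

\section{Introduction}

Consider the problem $\min_{x\in\R^n}f(x)$ for a smooth function bounded from below, and put $F=\sqrt{f+c}$, where $f+c>0$. The energy adaptive gradient method AEGD of Liu and Tian \cite{LT} is
\begin{equation}\label{aegd}
v_k=\nabla F(x_k),\qquad r_{k+1}=\frac{r_k}{1+2\eta v_k^2},\qquad x_{k+1}=x_k-2\eta r_{k+1}v_k,
\end{equation}
with all operations taken coordinatewise. Liu, He and Tian \cite{LHT} combined it with Anderson acceleration (AA) \cite{And} by mixing the last $m+1$ updates once every $q$ steps. They argued that AEGD approaches a fixed-point iteration, so that mixing should help whenever AEGD converges. They left the analysis of the combined method open.

The limiting iteration is $x\mapsto x-P\nabla f(x)$. Each coordinate spends its own energy, so $P$ is diagonal but in general not scalar. The Jacobian is then self-adjoint for the inner product $\ip{x}{P^{-1}y}$, while the mixing coefficients are computed in the Euclidean one. The same mismatch occurs for damped Jacobi and for other preconditioned gradient methods. We measure it by the \emph{distortion} $\chi=\cond(P)$.

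The basic convergence theorems for AA \cite{TK,EPRX} require a contraction in the norm used for mixing. The improved rates in \cite{GLZ} also require a symmetric Jacobian. It is natural to hope that a small distortion is harmless, or that a long window compensates for it, since AA with unlimited memory is essentially GMRES \cite{WN}. We show that both hopes fail in the worst case. Our contributions are the following.

\begin{itemize}
\item For strongly convex quadratics we prove an explicit convergence rate for every $m$, $q$ and initial history, provided $\chi$ is below an explicit threshold (Theorem \ref{thm:rate}).
\item We prove that this threshold is exact for every even $q$ and every $m\ge q-1$, and for odd $m$ when $q=1$ or $q>m$. For every fixed $(m,q)$, a distortion $1+O(\kappa^{-1/2})$ can cause geometric divergence (Theorem \ref{thm:main}). For $m\ge q$ the exact examples use a prescribed history. For $q=1$ we also give one problem in $\R^3$ on which every window diverges from a single starting point.
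\item Below the threshold, AA-AEGD with bounded mixing coefficients converges locally at the same rate, for any $C^2$ objective with a nondegenerate minimizer. Mixing in the norm defined by the energy gives local convergence for every $\chi$ (Theorem \ref{thm:stable}).
\item Above the exact thresholds, the minimizer of a quadratic can be unstable for AA-AEGD although it is stable for AEGD (Theorem \ref{thm:unstable}).
\end{itemize}

\subsection{Related work}
Periodic mixing is also known as the periodic Pulay or alternating Anderson method \cite{BSP,FLS}. The closest earlier estimate is due to He and Leveque \cite{HL}. They bound the gain for $m<q$ by a Chebyshev factor times the condition number of an eigenvector matrix, which corresponds to $\sqrt\chi$ here. They point out that their argument does not cover overlapping windows. Lerman and Zhang \cite{LZ} characterize when windowed AA improves on the norm of an affine contraction. The counterexamples in \cite{MJ,QLD} rely on nonlinearity, whereas those of Theorem \ref{thm:main} are linear.

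Our sufficient condition is a variant of the Kantorovich inequality, used as in the comparison of ordinary and weighted least squares \cite{Wat}. The main work is the converse. Eigenvalues alone do not determine the behavior of GMRES \cite{GPS}, and its stagnation is described by Lagrange interpolation weights \cite{ZOE}. We start from such weights. A stagnating vector does not suffice for overlapping windows, because two distinct parallel residuals in one window make AA terminate. We add rotating components that prevent this at an arbitrarily small cost in distortion. Changing the mixing norm was proposed for other problems in \cite{YTA}. Bounding the coefficients follows \cite{TK,GLZ}.

\subsection{Organization}
Section 2 fixes the mixing scheme. Section 3 treats fixed coordinatewise step sizes, and Section 4 treats AEGD. Section 5 concludes. The appendices contain the proofs.

\section{Review of Anderson acceleration}

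Suppose a base method proposes the update $R_k$ at the point $x_k$. For integers $m,q\ge1$, the method AA$(m,q)$ sets $x_{k+1}=x_k+R_k$ when $q$ does not divide $k$. When $k=tq$ it sets
\begin{equation}\label{aa}
\alpha^k\in\argmin_{\sum_j\alpha_j=1}\Big\|\sum_{j=k-m}^k\alpha_jR_j\Big\|,
\qquad x_{k+1}=\sum_{j=k-m}^k\alpha^k_j(x_j+R_j).
\end{equation}
This is the scheme of \cite{LHT} with relaxation parameter $\beta=1$, applied to the points $x_j+R_j$ proposed by the base method. The cases tested there are $q=1$ and $q=m$. We omit the Tikhonov term, since a fixed one switches the mixing off as the residuals tend to zero.

A \emph{run} starts from a history $x_{-m},\dots,x_0$. The \emph{usual start} is the constant history, which is equivalent to letting the window grow from the single point $x_0$.

Let $w_t=\sum_j\alpha_j^kR_j$ be the mixed residual at step $k=tq$. Optimality gives
\begin{equation}\label{vi}
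\|w_t\|^2\le\ip{w_t}{\hat w}\quad\text{for every feasible combination }\hat w=\sum_j\hat\alpha_jR_j .
\end{equation}
This remains true if the convex constraint $\|\alpha\|_1\le K$ is added to \eqref{aa}. Conversely, suppose the residuals in the window form a basis, and $w\ne0$ satisfies
\begin{equation}\label{normal}
\ip{w}{R_j}=\|w\|^2,\qquad k-m\le j\le k .
\end{equation}
Then $w=w_t$. Indeed, pairing the expansion of $w$ with $w$ shows that its coefficients sum to one, and $w$ is orthogonal to all differences $R_i-R_j$.

\section{Anderson acceleration with coordinatewise step sizes}

Let $f(x)=\frac12x^\top Ax$ with $A$ symmetric positive definite. Let $P$ be positive and diagonal, and put $B=PA$, $M=I-B$ and $R_k=-Bx_k$. We assume
\begin{equation}\label{class}
\sigma(B)\subset[\mu,L],\qquad L/\mu=\kappa>1,\qquad L+\mu\le2,\qquad \cond(P)\le\chi .
\end{equation}
For $P=\eta I$, the third condition is the step size restriction of \cite[Theorem 3.1]{LHT}. Under \eqref{class} the base iteration converges and decreases $f$ monotonically, whatever $\chi$ is.

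By linearity, the iterates of AA$(m,q)$ do not depend on which minimizer is chosen in \eqref{aa}, and
\begin{equation}\label{cycle}
R_{tq+j}=M^jw_t,\qquad 1\le j\le q .
\end{equation}
So a run converges to the minimizer exactly when $w_t\to0$. Define
\[
\gamma=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
C(\chi)=\frac{\chi^{1/2}+\chi^{-1/2}}2,\qquad
s=\max\{1,\min\{m,q-1\}\}.
\]
The Chebyshev polynomials satisfy $T_d\big(\frac{\kappa+1}{\kappa-1}\big)=C(\gamma^{2d})$.

\begin{theorem}[Convergence below the threshold]\label{thm:rate}
Under \eqref{class}, every run of {\rm AA}$(m,q)$ satisfies $\|w_t\|\le\sqrt\chi\,\rho_0(\chi)^t\|w_0\|$, where
\begin{equation}\label{rho0}
\rho_0(\chi)=
\begin{cases}
(1-\mu)^{q-s}\,C(\chi)/C(\gamma^{2s}),& q\ge2,\\[2pt]
1-\frac{L-\mu}2\big(C(\gamma^2)-C(\chi)\big),& q=1.
\end{cases}
\end{equation}
In particular, every run converges if $\chi<\gamma^{2s}$.
\end{theorem}

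Appendix \ref{app:rate} contains the proof. For $m=q\to\infty$, the factor $\rho_0^{1/q}$ per gradient evaluation tends to the Chebyshev factor $1/\gamma$.

Let $\chi^*(m,q,\kappa)$ be the supremum of those $\chi$ for which every run converges, in every dimension and for all $A,P,\mu,L$ satisfying \eqref{class}. Theorem \ref{thm:rate} gives $\chi^*\ge\gamma^{2s}$, and its proof uses only the latest period of the window. Our main result shows that the older periods cannot be relied on to help.

\begin{theorem}[The critical distortion]\label{thm:main}
Let $m,q\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $q$ is even and $m\ge q-1$, or that $m$ is odd and either $q=1$ or $q>m$. Then, for every $\kappa>1$,
\[
\chi^*(m,q,\kappa)=\gamma^{2s}.
\]
\item[(ii)] In the remaining cases $\gamma^{2s}\le\chi^*\le\gamma^{2s'}$ for all $\kappa\ge\kappa_0(m,q)$. Here $s'=7/2$ if $q=1$, and $s'=q+1$ if $q\ge3$ is odd and $m\ge q-1$. For even $m<q-1$, the exponent $s'$ depends only on $m$ and $q$.
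\end{enumerate}
Each upper bound is witnessed by runs that grow geometrically. For $m<q$ these runs have the usual start. Moreover, for every sufficiently large $\kappa$ there are a problem in $\R^3$ satisfying \eqref{class} with $\chi<\gamma^7$ and a point $x_0$ from which {\rm AA}$(m,1)$, with the usual start, diverges for every $m$.
\end{theorem}

The cases $q\ge2$ and $q=1$ are proved in Appendices \ref{app:q2} and \ref{app:q1}.

\begin{remark}
For fixed even $q$ and any $m\ge q-1$ we get $\chi^*=1+4(q-1)\kappa^{-1/2}+O(\kappa^{-1})$. For instance, if $\kappa=10^4$ and $q=4$, step sizes that differ by $13\%$ can cause divergence, for every $m\ge3$. To tolerate a given distortion with even $q$, one needs
\[
q-1\ge\frac{\log\chi}{2\log\gamma}\sim\frac14\sqrt\kappa\,\log\chi .
\]
In this sense mixing less often makes AA more robust, and storing more vectors does not.
\end{remark}

Divergence need not be confined to exceptional starting points.

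\begin{example}
Take $(m,q)=(1,2)$, $A=\left(\begin{smallmatrix}1&0.9\\0.9&1\end{smallmatrix}\right)$ and $P=\diag(0.1,0.4)$. The matrix
\[
N=M-M^2=\begin{pmatrix}0.0576&0.045\\0.18&0.2076\end{pmatrix}
\]
has positive determinant and an indefinite symmetric part. Since $w_{t+1}\perp Nw_t$, the direction of $w_t$ follows the power method for $JN$, where $J$ is rotation by a right angle. The eigenvectors of $JN$ are the two lines $\ip z{Nz}=0$, and its eigenvalues are distinct and of equal sign. Hence the direction converges to one of these lines, unless some $w_t$ is an eigenvector of $M$.

On such a line $w_{t+1}=Q(M)w_t=\rho w_t$, for a quadratic $Q$ with $Q(0)=0$ and $Q(1)=1$. Thus $Q=\rho$ at both eigenvalues of $M$, which gives $\rho=\det M/(\operatorname{tr}M-1)=1.0152$. So AA$(1,2)$ diverges from every $x_0$ outside countably many lines.
\end{example}

\section{Anderson acceleration for AEGD}

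\subsection{Local convergence and energy-weighted mixing}
The method AA-AEGD$(m,q)$ updates $r_k$ as in \eqref{aegd} and applies \eqref{aa} to
\[
R_k=-2\eta r_{k+1}v_k=-\frac{\eta}{F(x_k)}\diag(r_{k+1})\nabla f(x_k).
\]
By the time the energy has settled, its entries are in general unequal. The window has also been produced by varying step sizes. This is why we allow an arbitrary history.

We also consider \emph{energy-weighted mixing}, in which the norm in \eqref{aa} is replaced by
\begin{equation}\label{weighted}
\|z\|_k^2=\sum_{i=1}^n z_i^2/r_{k+1,i}.
\end{equation}
This costs one row scaling of the least-squares problem.

\begin{theorem}[Local convergence of AA-AEGD]\label{thm:stable}
Let $f$ be $C^2$ near $x^*$, with $\nabla f(x^*)=0$ and $A=\nabla^2f(x^*)\succ0$. Let $\bar r$ be a positive vector such that $P=\eta\diag(\bar r)/F(x^*)$ satisfies \eqref{class}. Assume either
\begin{enumerate}
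\item[(a)] Euclidean mixing, $\chi<\gamma^{2s}$ and $\rho_0(\chi)<\rho<1$; or
\item[(b)] energy-weighted mixing, $\chi$ arbitrary and $\rho_0(1)<\rho<1$.
\end{enumerate}
Restrict \eqref{aa} to $\|\alpha\|_1\le K$, where $K\ge K_0(m,q,\mu,L)$ is fixed. Then there are $\delta,K'>0$ with the following property. Suppose that at a mixing step $k_0$,
\[
\|x_j-x^*\|\le d\le\delta,\qquad \|r_{j+1}-\bar r\|\le\delta\qquad(k_0-m\le j\le k_0).
\]
Then $\|x_k-x^*\|\le K'd\rho^{(k-k_0)/q}$ for all $k\ge k_0$, and $r_k$ has a positive limit.
\end{theorem}

The theorem includes unconstrained runs whose coefficients satisfy $\|\alpha^k\|_1\le K$.

\subsection{Instability}
The next result shows that the restriction on $\chi$ in (a) is needed for the actual method, with its varying energy.

\begin{theorem}[Instability of AA-AEGD]\label{thm:unstable}
Let $\eta,c>0$. Assume case {\rm(i)} of Theorem \ref{thm:main} and $\chi>\gamma^{2s}$, or case {\rm(ii)} with $q\ge2$, $\kappa\ge\kappa_0$ and $\chi\ge\gamma^{2s'}$. Then there are a quadratic $f=\frac12x^\top Ax$ on $\R^{m+1}$ and a positive vector $\bar r$ such that $P=\eta\diag(\bar r)/\sqrt c$ satisfies \eqref{class} and the following holds. Euclidean {\rm AA-AEGD}$(m,q)$ has a trajectory $(x_k,r_k)_{k\le0}$, with unique and uniformly bounded mixing coefficients, such that
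\[
x_0\ne0,\qquad (x_k,r_k)\to(0,\bar r)\quad\text{as }k\to-\infty .
\]
\end{theorem}

Thus runs that begin arbitrarily close to $(0,\bar r)$ leave a fixed neighborhood of the minimizer. Plain AEGD is stable at the same state, because $M$ is a contraction in the $P^{-1}$ norm and the energy loss is quadratic in $x$. Both theorems are proved in Appendix \ref{app:aegd}.

\section{Conclusion}

Convergence of a gradient method with coordinatewise step sizes does not guarantee that Anderson mixing is safe. For fixed $(m,q)$, the distortion tolerated in the worst case is $1+\Theta(\kappa^{-1/2})$. In the cases where we found its exact value, it does not increase once the window covers one period. For AEGD the energy supplies a norm in which this local obstruction disappears.

Several questions remain open. We have not found the exact threshold in case (ii) of Theorem \ref{thm:main}, or the exact threshold for the usual start when $m\ge q$. Theorem \ref{thm:unstable} is local: we do not prove that its states are reached from equal initial energies, and it does not describe a run after it has left the neighborhood.

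\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Replacing $(P,A)$ by $(aP,A/a)$, assume $\sigma(P)\subset[\chi^{-1/2},\chi^{1/2}]$. Then $P+P^{-1}\preceq2C(\chi)I$.

\begin{lemma}\label{lem:kant}
Let $X$ be self-adjoint for $\ip x{P^{-1}y}$, with spectrum in $[\theta-E,\theta+E]$, where $\theta\ge0$ and $E>0$. Put $|x|_*^2=\theta\|x\|^2+E\ip x{P^{-1}x}$. If $\|w\|^2\le\ip w{Xz+g}$, then
\[
|w|_*\le(\theta+C(\chi)E)\,|z|_*+(\theta+E\sqrt\chi)^{1/2}\|g\|.
\]
\end{lemma}

\begin{proof}
Put $|w|_\dagger^2=\theta\|w\|^2+E\ip w{Pw}$. Splitting $X=\theta I+(X-\theta I)$ and using the Cauchy--Schwarz inequality twice gives
\[
\ip w{Xz}\le\theta\|w\|\|z\|+E\ip w{Pw}^{1/2}\ip z{P^{-1}z}^{1/2}\le|w|_\dagger|z|_* .
\]
Also $|w|_\dagger|w|_*\le\frac12(|w|_\dagger^2+|w|_*^2)\le(\theta+C(\chi)E)\|w\|^2$. For $w\ne0$, multiply the hypothesis by $|w|_*/\|w\|^2$.
\end{proof}

For $q=1$ take $Q(\lambda)=\lambda$, $\theta=1-(L+\mu)/2$ and $E=(L-\mu)/2$. For $q\ge2$ take
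\begin{equation}\label{Q}
Q(\lambda)=\frac{\lambda^{q-s}}{C(\gamma^{2s})}\,T_s\Big(\frac{2\lambda-2+L+\mu}{L-\mu}\Big),\qquad
\theta=0,\qquad E=\frac{(1-\mu)^{q-s}}{C(\gamma^{2s})}.
\end{equation}
In both cases $Q(1)=1$, the matrix $X=Q(M)$ satisfies the assumptions of the lemma, and $\theta+C(\chi)E=\rho_0(\chi)$. By \eqref{cycle}, $Q(M)w_t$ is a feasible combination at step $(t+1)q$. So \eqref{vi} and the lemma give $|w_{t+1}|_*\le\rho_0|w_t|_*$. Passing to the Euclidean norm costs a factor at most $\sqrt\chi$. \qed

\section{Proof of Theorem \ref{thm:main} for $q\ge2$}\label{app:q2}

Here and in Appendix \ref{app:q1} we use the following reduction. Suppose $M$ acts on a Euclidean space, has spectrum in $[1-L,1-\mu]$, and is self-adjoint for $\ip x{Gy}$, where $G\succ0$ and $\cond(G)\le\chi$. In an orthonormal eigenbasis of $G$, the matrix $P=G^{-1}$ is diagonal and $A=G(I-M)$ is symmetric positive definite. So it suffices to construct such an $M$ and a growing sequence of residuals. The iterates are then $x_j=-B^{-1}R_j$.

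By \eqref{cycle}, the window at step $tq$ consists of the $m+1$ vectors $M^jw_{t-i}$ with $(i,j)$ in
\[
W=\{(i,j): i\ge1,\ 1\le j\le q,\ iq-j\le m\}.
\]
If $m+1=bq+e$ with $0\le e<q$, these are all pairs with $i\le b$, together with the pairs with $i=b+1$ and $j>q-e$.

\subsection{From weights to runs}
Let $\T$ be the unit circle. Call a complex vector $(\nu_l)$ \emph{admissible} if $\sum\nu_l$ is real and $\sum|\nu_l|<C(\chi)\sum\nu_l$. Sums and positive multiples of admissible vectors are admissible.

\begin{lemma}\label{lem:real}
Let $S\subset[1-L,1-\mu]\times\T$ have $m+1$ points and be invariant under $(\lambda,u)\mapsto(\lambda,\bar u)$. Assume that the monomials $\lambda^ju^i$, $(i,j)\in W$, are linearly independent on $S$. Let $\rho>1$, and let $\nu:S\to\mathbb C$ satisfy $\nu(\lambda,\bar u)=\overline{\nu(\lambda,u)}$ and
\begin{equation}\label{moments}
\sum_S\nu=1,\qquad \sum_S\nu\,\lambda^ju^i=\rho^i\quad\text{for }(i,j)\in W .
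\end{equation}
Assume that $\nu(\cdot,u)$ is admissible for each $u$ occurring in $S$. Then there is a problem in $\R^{m+1}$, with $\sigma(B)\subset[\mu,L]$ and distortion at most $\chi$, having a run $w_t=\rho^tU^tw_0\neq0$. Here $U$ is orthogonal and commutes with $M$, and every window is a basis.
\end{lemma}

\begin{proof}
Let $V$ be the real space of functions $g:S\to\mathbb C$ with $g(\lambda,\bar u)=\overline{g(\lambda,u)}$, with inner product $(g,h)=\sum g\bar h$. Let $M$ and $U$ be multiplication by $\lambda$ and by $\bar u$. Put $w=(|\nu|+\epsilon)^{1/2}$ and $y=\bar\nu/w$, so that $w\bar y=\nu$.

Consider one fiber, that is, one value of $u$. Multiply $w$ and divide $y$ by a positive constant so that they have the same length on this fiber. Their inner product there is positive. For small $\epsilon>0$, admissibility shows that their angle $\varphi$ satisfies $\cos\varphi>1/C(\chi)$. In the orthonormal basis obtained from $w,y$ by Gram--Schmidt, set
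\[
H=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&(1+\sin^2\varphi)/\cos\varphi\end{pmatrix},
\]
and let $H$ be the identity on the rest of the fiber. If $\varphi=0$, take $H=I$. Then $Hw=y$. The block has determinant one and trace less than $2C(\chi)$, so $\sigma(H)\subset[\chi^{-1/2},\chi^{1/2}]$. Conjugate fibers receive conjugate blocks. Hence $H$ acts on $V$ and commutes with $U$.

Take $\ip gh=(g,Hh)$ as the Euclidean structure. The reduction above applies with $G=H^{-1}$. For $w_t=\rho^tU^tw$ and $(i,j)\in W$, \eqref{moments} gives
\[
\ip{M^jw_{t-i}}{w_t}=\rho^{2t-i}\sum_S\nu\,\lambda^ju^i=\rho^{2t}=\ip{w_t}{w_t}.
\]
Since $w$ has no zero entry, the window is a basis. Now apply \eqref{normal}.
\end{proof}

\subsection{Measures on the circle}
We use the Carath\'eodory--Fej\'er theorem \cite[Chapter 4]{GS}. It states that a singular positive semidefinite Toeplitz matrix $(h_{i-j})$ of rank $r$ has the form $h_i=\int u^i\,d\omega$ for a unique positive measure $\omega$ on $\T$, and that $\omega$ has $r$ atoms. For a real matrix, $\omega$ is invariant under conjugation, and its atoms are roots of $\sum v_ju^j$ for every null vector $v$.

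Put $D_i(\omega)=\int u^i(u-1)\,d\omega$. Let $\mathcal M_N$ be the set of positive conjugation-invariant measures on $\T$ with exactly $N$ atoms, none at $1$. The weights and the angles of the nonreal pairs give it $N$ real coordinates.

\begin{lemma}\label{lem:circle}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] The map $(D_1,\dots,D_N):\mathcal M_N\to\R^N$ is a local diffeomorphism.
\item[(b)] There is $\omega_N^+\in\mathcal M_N$ with $D_i(\omega_N^+)=1$ for $1\le i\le N$. Its atoms are the roots of $u^{N+2}=-1$ other than $\exp(\pm\ii\pi/(N+2))$.
\item[(c)] There is $\omega_N^-\in\mathcal M_{N+1}$ with $D_i(\omega_N^-)=-D_i(\omega_N^+)$ for $1\le i\le N+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the Jacobian is singular. Then a nonzero combination $g$ of the functions $\cos(i+1)\varphi-\cos i\varphi$, $1\le i\le N$, has a double zero at every atom. (At $\varphi=\pi$ the zero is double because $g$ is even.) It also has a double zero at $0$. Its degree is at most $N+1$, so it has no other zeros and does not change sign. This is impossible, since its mean is zero.

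(b) If $\omega$ is real and conjugation-invariant, and $h_i$ are the moments of $|1-u|^2\omega$, then $h_0=-2D_0$ and $h_i=D_{i-1}-D_i$. Hence
\begin{equation}\label{Dh}
D_i(\omega)=-\big(\tfrac12h_0+h_1+\dots+h_i\big).
\end{equation}
Let $\vartheta=2-2\cos(\pi/(N+2))\le1$. Define $\omega$ by letting $|1-u|^2\omega$ have weight $(|1-u|^2-\vartheta)/(N+2)$ at each root of $u^{N+2}=-1$. Then
\[
(h_0,\dots,h_{N+1})=(2-\vartheta,-1,0,\dots,0,1).
\]
So $D_i(\omega)=\vartheta/2$ for $1\le i\le N$, and we take $\omega_N^+=2\omega/\vartheta$.

(c) Use indices $0,\dots,N+1$. Let $\Lambda$ be tridiagonal with diagonal $2$ and off-diagonal $-1$, so that $0\prec\Lambda\prec4I$. Let $J$ be the symmetric matrix with $v^\top Jv=2v_0v_{N+1}$. Let $t$ be the least number for which $T=t\Lambda+\vartheta I-J$ is positive semidefinite.

Choose a vector of signs with $v_0=v_{N+1}=1$ and at most one pair of equal neighbors. Then $v^\top\Lambda v\ge4N+2$, so
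\[
v^\top\big(-\tfrac\vartheta4\Lambda+\vartheta I-J\big)v\le\tfrac32\vartheta-2<0 .
\]
Thus $t>-\vartheta/4$, and $t\Lambda+\vartheta I\succ0$. Since $J$ has only one positive eigenvalue, $T$ has corank one. The matrix $T$ commutes with reversal of the indices and is positive definite on antisymmetric vectors. So its null vector is symmetric.

The measure representing $T$ has $N+1$ atoms, which are therefore the simple roots of a palindromic polynomial. A root of such a polynomial at $1$ would be double, so $1$ is not an atom. Write this measure as $|1-u|^2\omega'$. The moments of $|1-u|^2(\omega+\omega')$ are $(1+t)(2,-1,0,\dots,0)$. By \eqref{Dh}, we may take $\omega_N^-=2\omega'/\vartheta$.
\end{proof}

\subsection{Construction of the weights}
Let $1>\lambda_1>\dots>\lambda_{s+1}$ be nonzero, with $\lambda_1>0$. For $1\le l\le e\le s+1$ put
\begin{equation}\label{pe}
p_l^e=\lambda_l^{e-q-1}\prod_{j\le e,\ j\ne l}\frac{1-\lambda_j}{\lambda_l-\lambda_j},
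\end{equation}
and put $p_l^e=0$ for $l>e$. By Lagrange interpolation, $\sum_lp_l^e\lambda_l^j=1$ for $q-e<j\le q$. Let $\sigma_e=\sum_lp_l^e$ and $\mathcal N_e=\sum_l\max\{-p_l^e,0\}$. The divided-difference form of the interpolation error for $\lambda^{e-q-1}$ at $1$ is
\begin{equation}\label{sigma}
1-\sigma_e=\prod_{l\le e}\big(1-\lambda_l^{-1}\big)\cdot\mathsf h_{q-e}\big(1,\lambda_1^{-1},\dots,\lambda_e^{-1}\big),
\end{equation}
where $\mathsf h_d$ is the complete homogeneous symmetric polynomial of degree $d$.

\begin{proposition}\label{prop:weights}
There is $K=K(m,q)\ge1$ with the following property. Suppose that $\sigma_{s+1}<1$, that $|1-\sigma_e|\le\delta<1/K$ and $\mathcal N_e\le\mathcal N$ for all $e$, and that
\[
C(\chi)>1+\frac{2\mathcal N}{1-K\delta}.
\]
Then the hypotheses of Lemma \ref{lem:real} can be met with $S\subset[\lambda_{s+1},\lambda_1]\times\T$.
\end{proposition}

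\begin{proof}
Every $p^e$ is admissible, because $\sum_l|p_l^e|=\sigma_e+2\mathcal N_e$.

\emph{Case 1: $m<q$.} Take $S=\{(\lambda_l,1)\}$, $\rho=1/\sigma_{m+1}$ and $\nu=\rho p^{m+1}$. The windows do not overlap, so the usual start with $R_0=w_0$ produces this run.

In the other cases $s+1=q$. Write $m+1=bq+e$ with $0\le e<q$.

\emph{Case 2: $e=0$.} Consider the Toeplitz matrix of size $b+1$ with diagonal $1/\sigma_q$ and off-diagonal entries $\rho^{|i-j|}$. It is positive definite at $\rho=1$ and indefinite for large $\rho$. Choose $\rho>1$ at which its least eigenvalue is zero. Its measure $\omega$ has mass $1/\sigma_q$, moments $\rho^i$ for $1\le i\le b$, and at most $b$ atoms. Fewer than $b$ atoms would, together with $\rho$, give a linear dependence in a Vandermonde matrix. So there are exactly $b$. Take the product grid for $S$, and $\nu(\lambda_l,u)=p_l^q\,\omega(\{u\})$.

For $e\ge1$ the support will have the form
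\begin{equation}\label{support}
S=\{(\lambda_l,1):l\le q\}\ \cup\ \bigcup_{l\le q}\{\xi_l\}\times\Theta_l .
\end{equation}
Here the $\xi_l$ are distinct and nonzero, and $\Theta_l\subset\T\setminus\{1\}$ has $b$ points for $e$ values of $l$ and $b-1$ points for the others.

The monomials are independent on any such set. Indeed, let a combination of them vanish on $S$. At $u=1$ it is a combination of $\lambda,\dots,\lambda^q$ with $q$ nonzero roots, so it is zero there. It thus equals $(u-1)\sum_{i=1}^bg_i(\lambda)u^i$, where each $g_i$ is a combination of $\lambda,\dots,\lambda^q$, and $g_b$ involves only the last $e$ powers. All $g_i$ vanish at the $e$ nodes with $|\Theta_l|=b$, so $g_b=0$. Then all $g_i$ vanish at the other nodes too, and are zero.

\emph{Case 3: $b=1$, $e\ge1$.} Take $\xi_l=\lambda_l$ and
\[
\nu(\cdot,-1)=\tfrac12\rho(\rho-1)p^e,\qquad \nu(\cdot,1)=\rho p^q+\nu(\cdot,-1).
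\]
For $\rho>1$ both fibers are admissible, and the conditions for $(i,j)\in W$ hold. The total mass is $\rho\sigma_q+\rho(\rho-1)\sigma_e$, which equals one for some $\rho>1$.

\emph{Case 4: $b\ge2$, $e\ge1$.} We place the measures $\omega^\pm=\omega^\pm_{b-1}$, slightly perturbed, at two nearby eigenvalues. They will dominate all fibers other than $u=1$.

For small $h>0$ let $\xi_2=\lambda_1-h$ and $\xi_l=\lambda_l$ for $l\ne2$. Let $p'$ be the vector $p^q$ formed with the nodes $\xi_l$. As $h\to0$, the numbers $hp_1'$ and $-hp_2'$ have the same positive limit, and the other entries stay bounded. For $\tau>0$ put $\rho=1+\tau/p_1'$ and $z_l=(\rho-1)p_l'$. Then
\[
\rho>1,\qquad \rho\to1,\qquad z\to(\tau,-\tau,0,\dots,0).
\]
All limits below are as $h\to0$ and are locally uniform in $\tau>0$. All quantities are continuous in $\tau$.

We construct complex measures $\omega_l$ on sets $\Theta_l$, and real numbers $\Delta_l$, such that
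\begin{equation}\label{targets}
\begin{gathered}
D_i(\omega_l)=z_l\rho^i\quad(1\le i<b),\qquad D_b(\omega_l)=z_l\rho^b+\Delta_l,\\
\sum_l\Delta_l\xi_l^j=0\quad(q-e<j\le q).
\end{gathered}
\end{equation}
Let $I=\{2,\dots,e+1\}$. By Lemma \ref{lem:circle}(a) there is $\omega\in\mathcal M_{b-1}$, tending to $\omega^+$, with $D_i(\omega)=\rho^i$ for $1\le i<b$. For $l\notin I$ put $\omega_l=z_l\omega$. This fixes $\Delta_l$ for $l\notin I$.

The last line of \eqref{targets} now determines $\Delta_l$ for $l\in I$. The nodes with $l\in I$ stay separated, so $\Delta_2+\Delta_1\to0$ and $\Delta_l\to0$ for $l\ge3$. Hence the values prescribed for $D_i(\omega_2)$ tend to $-\tau D_i(\omega^+)=\tau D_i(\omega^-)$ for $1\le i\le b$. Those for $l\ge3$ tend to zero.

By Lemma \ref{lem:circle}(a) again, some $\tilde\omega\in\mathcal M_b$ tending to $\tau\omega^-$ has as $D_1,\dots,D_b$ the sums over $l\in I$ of the prescribed values. For $l\in I$, let $\omega_l$ be the unique complex measure on the $b$ atoms of $\tilde\omega$ satisfying \eqref{targets}. This is a Vandermonde system. By uniqueness, $\omega_l$ has conjugate weights at conjugate points, and $\sum_{l\in I}\omega_l=\tilde\omega$. Also $\omega_l\to0$ for $l\ge3$.

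Put $\nu(\xi_l,u)=\omega_l(\{u\})$ for $u\in\Theta_l$. Within each of the groups $l\in I$ and $l\notin I$, the weights at any one atom have a positive sum, and the ratio of their absolute sum to their sum tends to one. So all fibers with $u\ne1$ are admissible for small $h$.

Define the real numbers $\nu(\lambda_l,1)$ by the $q$ equations \eqref{moments} with $i=1$. By \eqref{targets},
\[
\sum_S\nu\,\lambda^j(u^{i+1}-u^i)=\rho^{i+1}-\rho^i\qquad\text{whenever }i\ge1,\ (i+1,j)\in W .
\]
So \eqref{moments} holds for all $(i,j)\in W$. It remains to fix the total mass and check the fiber $u=1$. Put
\[
a_1=-\int u\,d(\omega^++\omega^-),\qquad a_2=\int(1-u)\,d(\omega^++\omega^-)>0 .
\]
Both are real and depend only on $b$. Since $\xi_1,\xi_2\to\lambda_1$,
\[
\nu(\cdot,1)\to p^q+(\tau a_1,0,\dots,0),\qquad \sum_S\nu\to\sigma_q+\tau a_2 .
\]
By the intermediate value theorem, the mass equals one for some $\tau=\tau(h)\to(1-\sigma_q)/a_2$. Take $K=1+|a_1|/a_2$. As $p_1^q>1$, the limit of $\nu(\cdot,1)$ has negative part $\mathcal N_q$ and sum at least $1-K\delta$. So this fiber is also admissible for small $h$.
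\end{proof}

\subsection{Choice of the eigenvalues}
Let $1/\kappa=t_1<\dots<t_{d+1}=1$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[1/\kappa,1]$. Let $\ell_l=\prod_{j\ne l}t_j/(t_j-t_l)$ be the Lagrange weights for evaluation at $0$. They have signs $(-1)^{l-1}$ and sum one. Interpolating the Chebyshev polynomial gives $\sum|\ell_l|=C(\gamma^{2d})$. The barycentric weights of these points have moduli proportional to $\frac12,1,\dots,1,\frac12$, so $|\ell_l|t_l\le2\ell_1t_1$.

\emph{Part (i).} Here $s$ is odd. Take $d=s$ and $\lambda_l=1-Lt_l$, with $L<1$. By \eqref{sigma}, $\sigma_{s+1}<1$. As $L\to0$, every $\sigma_e\to1$ and
\[
p_l^e\to\ell_l\prod_{j>e}(1-t_l/t_j),\qquad l\le e .
\]
Each factor lies in $(0,1)$, so $\limsup(1+2\mathcal N_e)\le C(\gamma^{2s})$. If $\chi>\gamma^{2s}$, Proposition \ref{prop:weights} applies for small $L$.

\emph{Part (ii), $q\ge3$ odd and $m\ge q-1$.} Take $d=q$ and $L=1/t_q$. Since $t_q$ exceeds the midpoint of the interval, $L+\mu\le2$. Use the $q$ nodes $1-Lt_l$ with $l\ne q$. The omitted node is zero, so $p^q=(\ell_l)_{l\ne q}$ and $\sigma_q=1-\ell_q<1$. For $l\le e<q$,
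\[
p_l^e=\ell_l\prod_{j=e+1}^{q+1}\frac{1-t_l/t_j}{1-t_l/t_q}.
\]
The factors with $j\le q$ lie in $(0,1]$. The last one equals $1+t_l(1-t_q)/(t_q-t_l)$. This is at most $1+t_l$, because $1-t_q\le t_q-t_{q-1}$.

As $\kappa\to\infty$, we have $t_1\to0$, $\ell_1\to1$ and $\ell_l\to0$ for $l\ge2$. So every $\sigma_e\to1$. Using $C(\gamma^{2d})=1+(2d^2+o(1))/\kappa$, we get
\[
\mathcal N_e\le\frac{C(\gamma^{2q})-1}2+(q-1)\ell_1t_1=\frac{q^2+q-1+o(1)}\kappa .
\]
Thus Proposition \ref{prop:weights} applies with $\chi=\gamma^{2(q+1)}$ for large $\kappa$.

\emph{Part (ii), $m<q-1$ even.} Take $L=3/2$, $\lambda_1=1-L/\kappa$, and fixed nodes $1>\lambda_2>\dots>\lambda_m=\frac12$ and $\lambda_{m+1}=-\frac12$. For $e=m+1$ the product in \eqref{sigma} is positive. So is the symmetric polynomial, because the last two nodes contribute the factor $1/(1-4z^2)$ to its generating function. Hence $\sigma_{m+1}<1$. By \eqref{pe}, $1-\sigma_e$ and $\mathcal N_e$ are $O(1/\kappa)$. So the proposition applies with $\chi=\gamma^{2s'}$ for a suitable $s'(m,q)$ and large $\kappa$. \qed

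\section{Proof of Theorem \ref{thm:main} for $q=1$}\label{app:q1}

\subsection{The exact threshold for odd $m$}
Let $m=2p+1$ and $\chi>\gamma^2$. Take $L=\frac12$, $\theta=1-(L+\mu)/2$ and $E=(L-\mu)/2$. For small $\delta$ define $\phi>0$ by $\theta+E\cosh\phi=1+\delta^2$. Put $k=E\sinh\phi$ and $d=\theta-E\cosh\phi\in(0,1)$. On $\R^2\oplus\mathbb C^p$ let
\[
M=\begin{pmatrix}1+\delta^2&k\\-k&d\end{pmatrix}\oplus\theta I,\qquad
G=\begin{pmatrix}\cosh\phi&\sinh\phi\\ \sinh\phi&\cosh\phi\end{pmatrix}\oplus I .
\]
Then $GM$ is symmetric and $\sigma(M)\subset\{\theta,\theta\pm E\}$. Also $\cond(G)=\exp(2\phi)\to\gamma^2$ as $\delta\to0$.

Write $\epsilon_t=(-1)^t$. We look for a run of the form
\begin{gather*}
w_t=\exp\big(\delta^2\varrho t-k\delta\zeta_t+\delta^2\epsilon_ty\big)\,(1,\delta\zeta_t,\delta\xi_t),\\
\zeta_t=\epsilon_t\zeta+\zeta',\qquad \xi_{t,l}=a_l\exp(\ii t\varphi_l)(1+\epsilon_t\beta_l).
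\end{gather*}
The unknowns are $\varrho,\zeta,a_l,\varphi_l\in\R$, which we call even, and $y,\zeta'\in\R$ and $\beta_l\in\mathbb C$, which we call odd. Each group has $m+1$ real coordinates.

Condition \eqref{normal} reads $\ip{w_t}{Mw_{t-i}}=\|w_t\|^2$ for $1\le i\le m+1$. After taking logarithms it depends on $t$ only through $\epsilon_t$, so there are $2m+2$ equations. The terms of order $\delta$ cancel. After division by $\delta^2$ the system is smooth at $\delta=0$, where it becomes
\begin{equation}\label{limit}
\begin{split}
1-i\varrho+(\epsilon_{t-i}-\epsilon_t)y&-\tfrac12k^2(\zeta_{t-i}-\zeta_t)^2\\
&+d\zeta_t\zeta_{t-i}-\zeta_t^2+\theta\ip{\xi_t}{\xi_{t-i}}-\|\xi_t\|^2=0 .
\end{split}
\end{equation}

Set the odd unknowns to zero. Let $\omega$ have weight $(k^2+d)\zeta^2$ at $-1$ and weight $\theta a_l^2/2$ at $\exp(\pm\ii\varphi_l)$. Differences of consecutive equations in \eqref{limit} say that $D_i(\omega)=\varrho$ for $1\le i\le m$. They are solved by $\omega=\varrho\,\omega_m^+$, with $\varphi_l=(2l+1)\pi/(m+2)$. Here $-1$ is an atom because $m$ is odd. The equation for $i=1$ is
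\begin{equation}\label{first}
1=\varrho+(2k^2+d+1)\zeta^2+\sum_la_l^2(1-\theta\cos\varphi_l).
\end{equation}
Its right side is a positive multiple of $\varrho$, so it determines $\varrho>0$.

We check that the Jacobian at this solution is invertible. Variations of the even unknowns produce terms independent of $\epsilon_t$. Variations of the odd ones produce multiples of $\epsilon_t$. So there are two blocks. By Lemma \ref{lem:circle}(a), a null vector of the even block can only rescale $\omega$ and $\varrho$ together, and \eqref{first} excludes this. A null vector of the odd block satisfies
\begin{align}
(d-1)\zeta\zeta'+\sum_la_l^2\operatorname{Re}\beta_l\,(\theta\cos i\varphi_l-1)&=0&&(i\text{ even}),\label{ev}\\
y+\zeta\zeta'+\sum_la_l^2(\theta\operatorname{Im}\beta_l\,\sin i\varphi_l+\operatorname{Re}\beta_l)&=0&&(i\text{ odd}).\label{od}
\end{align}
The angles $\psi_l=\pi-\varphi_l$ are $2\pi j/(m+2)$ for $1\le j\le p$. Among the nonzero frequencies of $\mathbb Z/(m+2)$, they omit only $\pm\psi^*$, where $\psi^*=\pi-\pi/(m+2)$.

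By \eqref{ev}, the even function $\sum a_l^2\operatorname{Re}\beta_l\cos i\psi_l$ is constant on $i=2,4,\dots,m+1$, hence on all nonzero residues. Its Fourier coefficients at nonzero frequencies are therefore equal. The one at $\psi^*$ is zero. So $\operatorname{Re}\beta=0$, and then $\zeta'=0$.

By \eqref{od}, the odd function $\sum a_l^2\operatorname{Im}\beta_l\sin i\psi_l$ equals a constant $g$ on $i=1,3,\dots,m$. So it equals $(-1)^{i+1}g$ for $1\le i\le m+1$. Its pairing with $\sin i\psi^*$ is $g\sum_{i=1}^{m+1}\sin(i\pi/(m+2))$, and this must vanish. So $g=0$, $\operatorname{Im}\beta=0$ and $y=0$.

The implicit function theorem gives a solution with $\varrho>0$ for small $\delta>0$. At $\delta=0$, any $m+1$ consecutive vectors $(1,\zeta_t,\xi_t)$ are independent, since they involve $m+1$ distinct frequencies. This persists for small $\delta$, and $M$ is invertible. So every window is a basis and \eqref{normal} applies. Finally, $w_{t+2}=\exp(2\delta^2\varrho)Uw_t$ for an orthogonal $U$ commuting with $M$. This proves part (i).

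\subsection{One example for all windows}
Let $Q(\lambda)=\lambda(5-3\lambda)/2$. For small $\epsilon>0$ put $\lambda_1=1-\epsilon$ and $\lambda_2=\frac23+\epsilon$. Then
\[
Q(\lambda_1)=Q(\lambda_2)=\rho:=1+\tfrac12\epsilon-\tfrac32\epsilon^2>1 .
\]
Let $\lambda_3$ be the root of $Q=-\rho$ near $-\frac13$. Put $M=\diag(\lambda_1,\lambda_2,\lambda_3)$, $U=\diag(1,1,-1)$ and $z=(1,1,1)^\top$, so that $Q(M)z=\rho Uz$. Define the Euclidean structure by the Gram matrix
\[
H=\begin{pmatrix}1&\epsilon h_1&0\\ \epsilon h_1&\epsilon h_2&0\\0&0&\epsilon h_3\end{pmatrix}.
\]
Then $U$ is an isometry. We require
\begin{equation}\label{three}
\ip{Uz}{(M-M^2)z}=0,\quad \ip z{(I-M)z}=0,\quad \ip{Mz}{(\rho M-UM^2)z}=0 .
\end{equation}
These equations are linear in $h_1,h_2,h_3$. After division by $\epsilon$, they tend to
\begin{gather*}
1+\tfrac29(h_1+h_2)+\tfrac49h_3=0,\qquad 1+\tfrac13(h_1+h_2)+\tfrac43h_3=0,\\
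\tfrac32+\tfrac29h_1+\tfrac4{27}h_2+\tfrac2{27}h_3=0 .
\end{gather*}
This system is nonsingular, with solution $(-9,3,\frac34)$. So \eqref{three} has a solution with $H\succ0$ for small $\epsilon$.

The matrix $M$ is self-adjoint for the diagonal part of $H$. The resulting distortion is $\chi=(1+a)/(1-a)$, where $a=|h_1|\sqrt{\epsilon/h_2}\sim\sqrt{27\epsilon}$. Here $\mu=\epsilon$ and $L\to\frac43$. Thus $\log\chi\sim12/\sqrt\kappa\sim6\log\gamma$, and all large $\kappa$ occur.

Let $z_t=(\rho U)^tz$. The first two equations in \eqref{three} show that $z_{t+1}=Q(M)z_t$ is the point of least norm in the affine hull of $Mz_t$ and $M^2z_t$, and remains so when $Mz_{t+1}$ is added. The third shows that $Mz_{t+1}$ is the point of least norm on the line through $M^2z_t$ and $Mz_{t+1}$. By induction, the usual start with $R_0=Mz_0$ gives the residuals
\[
Mz_0,\ M^2z_0,\ \underbrace{Mz_1,\dots,Mz_1}_{m},\ M^2z_1,\ \underbrace{Mz_2,\dots,Mz_2}_{m},\ M^2z_2,\ \dots
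\]
They grow by the factor $\rho$ every $m+1$ steps. This proves the last assertion of the theorem, and part (ii) for $q=1$. \qed

\section{Proofs of Theorems \ref{thm:stable} and \ref{thm:unstable}}\label{app:aegd}

\subsection{Local convergence}
Take $x^*=0$ and $k_0=0$. Let $Q$ and $|\cdot|_*$ be as in Appendix \ref{app:rate}, and let $K_0$ be the sum of the moduli of the coefficients of $Q$. Given $\epsilon\in(0,1)$, choose a neighborhood $\mathcal U$ of $(0,\bar r)$ such that $\|R_j+Bx_j\|\le\epsilon\|x_j\|$ whenever $(x_j,r_{j+1})\in\mathcal U$.

Put $Y_t=\max_{1\le j\le q}\|x_{tq+j}\|$ for $t\ge0$, and $Y_t=d$ for $t<0$. Then $Z_t=\max_{1\le i\le m+1}Y_{t-i}$ bounds the iterates in the window at step $tq$. While the run stays in $\mathcal U$, the bound on the coefficients gives $w_t=O(Z_t)$ and
\[
x_{tq+j}=-B^{-1}M^jw_t+O(\epsilon Z_t),\qquad R_{tq+j}=M^jw_t+O(\epsilon Z_t)
\]
for $1\le j\le q$. The constants do not depend on $\epsilon$, $d$ or $t$.

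Consider (a). The coefficients of $Q$ are feasible, so \eqref{vi} gives
\[
\|w_{t+1}\|^2\le\ip{w_{t+1}}{Q(M)w_t+O(\epsilon Z_t)} .
\]
By Lemma \ref{lem:kant} there is $C_1\ge1$ such that
\[
|w_0|_*\le C_1d,\quad Y_t\le C_1(|w_t|_*+\epsilon Z_t),\quad |w_{t+1}|_*\le\rho_0|w_t|_*+C_1\epsilon Z_t .
\]
Choose $\epsilon$ with $2C_1^2\epsilon\rho^{-m-1}\le\rho-\rho_0$. Induction then gives $|w_t|_*\le C_1d\rho^t$ and $Y_t\le2C_1^2d\rho^t$.

Along this induction every new iterate is $O(d)$. The total relative loss of each energy is at most $2\eta\sum_k\|v_k\|^2=O(d^2)$. So for small $\delta$ the run never leaves $\mathcal U$, and the energies have positive limits.

For (b), use the coordinates $P^{-1/2}x$, in which $M$ is symmetric. After shrinking $\mathcal U$, the Gram matrix of \eqref{weighted} in these coordinates is a scalar multiple of $I+O(\epsilon)$. So \eqref{vi} holds with an error $O(\epsilon Z_t)$ added to $\hat w$. The same argument applies with $\chi=1$. \qed

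\subsection{Instability}
Take the problem from Appendix \ref{app:q2}, or from the first part of Appendix \ref{app:q1}, and define $\bar r$ by $\diag(\bar r)=\sqrt c\,P/\eta$. Record the state at a mixing step $k$ as the window $X=(x_j,R_j)_{k-m\le j\le k}$ and the energy $r_{k+1}$. Let one stage consist of $q$ steps if $q\ge2$, and of two steps if $q=1$.

Let $\Phi$ be the map on windows given by one stage with the frozen updates $R=-Bx$. Our constructions give a window $\bar X$, a number $\rho>1$ and an orthogonal $U$ commuting with $B$ such that $\Phi(\bar X)=\rho U\bar X$. The map $\Phi$ is positively homogeneous and commutes with $U$. It is smooth near $\bar X$, since the residuals in each window form a basis.

For $t\le0$ and small $\epsilon>0$ we seek states
\[
X_t=\epsilon\rho^tU^t(\bar X+Z_t),\qquad \text{with energy }\bar r+e_t .
\]
The AEGD update equals $-Bx+O\big((\|e_t\|+\|X_t\|^2)\|x\|\big)$ during stage $t$. So one stage of AA-AEGD takes the form
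\begin{equation}\label{LP}
Z_{t+1}=JZ_t+g_t(Z_t,e_t),\qquad e_{t+1}=e_t+h_t(Z_t,e_t),
\end{equation}
where $J=\rho^{-1}U^{-1}D\Phi(\bar X)$. The functions $g_t,h_t$ are continuous, and uniformly in $t$,
\[
g_t=O(\|Z_t\|^2+\|e_t\|+\epsilon^2\rho^{2t}),\qquad h_t=O(\epsilon^2\rho^{2t}).
\]

We solve \eqref{LP} by the Lyapunov--Perron method. Choose $a\in(1,\rho^2)$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $a$. Consider the map on sequences
\[
Z_t'=\sum_{i<t}J^{t-1-i}\Pi_-g_i-\sum_{i=t}^{-1}J^{t-1-i}\Pi_+g_i,\qquad e_t'=\sum_{i<t}h_i ,
\]
with negative powers taken on the range of $\Pi_+$. Let $\mathcal K$ be the set of sequences with $\|Z_t\|\le\epsilon a^t$ and $\|e_t\|\le\epsilon^{3/2}a^t$ for all $t\le0$. On $\mathcal K$, summing geometric series gives $Z_t'=O(\epsilon^{3/2}a^t)$ and $e_t'=O(\epsilon^2a^t)$. So for small $\epsilon$ the map sends $\mathcal K$ into itself.

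The set $\mathcal K$ is convex and compact in the product topology, and the map is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point, which solves \eqref{LP}. Its rescaled windows stay close to $\bar X$. Hence the mixing coefficients are unique and bounded, and $x_0\ne0$. Finally, $X_t\to0$ and $e_t\to0$ as $t\to-\infty$. \qed

\end{document}
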